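\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{No Perceptron for Two Halfspaces:\\ The Memory Threshold for Learning Intersections with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Perceptron learns a halfspace with margin $\gamma$ in $\mathbb{R}^n$ with $1/\gamma^2$ mistakes while storing one vector. We prove that nothing comparable is possible for an intersection of two halfspaces. Already for an inverse polynomial margin, every online learner with $o(n^2\log(1/\gamma))$ bits of memory makes $(1/\gamma)^{\Omega(n)}$ mistakes, which matches exhaustive search up to the constant in the exponent. The bound is unconditional. It allows randomization, arbitrary hypotheses and unlimited running time, and it holds for i.i.d.\ examples. More generally, for intersections of $k\geq 2$ halfspaces and examples with $s$ non-zero features, we locate the memory threshold up to one logarithmic factor. With $o(ksn\log(1/\gamma))$ bits the number of mistakes is $(1/\gamma)^{\Omega(s)}$, and with $O(ksn\log^2(1/\gamma))$ bits it drops to $O(kn\log(1/\gamma))$.
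\end{abstract}

\section{Introduction}
When the data is large, a learner can afford to read each example once and to keep only a few numbers per feature. Bshouty and Haddad-Zaknoon~\cite{BH} take these two restrictions as their starting point and derive linear classifiers that respect both. Their algorithm, like ROMMA~\cite{ROMMA} and PA~\cite{PA}, inherits the guarantee of the Perceptron~\cite{Nov}: at most $O(1/\gamma^2)$ mistakes on examples in the unit ball that are separable with margin $\gamma$, however long the stream is. It is natural to ask whether such a guarantee, with such a memory, extends beyond linear separability. The first test case is an intersection of two halfspaces.

This case has been studied since Minsky and Papert~\cite{MP}. For a constant number of halfspaces with margin $\gamma$, kernel methods make $(1/\gamma)^{O(\log(1/\gamma))}$ mistakes and use a comparable amount of memory~\cite{KS,BPS}. Subexponential PAC algorithms for small margins or no margin were found recently~\cite{APS,PV}. The known superpolynomial lower bounds restrict the form of the hypothesis~\cite{BR,She}, restrict the learner to correlational queries~\cite{DMRT}, or need a growing number of halfspaces~\cite{KSh,Tie}.

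A separate line of work restricts only the memory. Raz~\cite{Raz16} proved that learning parity requires quadratic memory or exponentially many examples, and the method was developed further in~\cite{Raz17,GRT,GKLR,LPN}. For linear models, there are space lower bounds for separating all the points of a stream~\cite{DKS} and for learning from few examples~\cite{SSV,BBS}. Closest to our setting, Blanchard~\cite{Bla} and Yu and Blanchard~\cite{YB} bound the number of separation queries of a memory-constrained algorithm, which corresponds to learning one halfspace with halfspace hypotheses. No bound for one halfspace can exceed $O(1/\gamma^2)$. To our knowledge, it was open whether a learner with linear memory can learn two halfspaces with $\mathrm{poly}(n,1/\gamma)$ mistakes.

We show that it cannot, and we determine how much memory is needed. Consider intersections of $k\geq2$ halfspaces in $\mathbb{R}^n$, examples with at most $s$ non-zero features, where $s$ exceeds an absolute constant, and a margin $\gamma\leq(kn)^{-8}$. We prove that every learner with at most $c\,ksn\log(1/\gamma)$ bits, for an absolute constant $c>0$, makes $(1/\gamma)^{\Omega(s)}$ mistakes. One more factor of $O(\log(1/\gamma))$ in the memory brings the number of mistakes down to $O(kn\log(1/\gamma))$. Thus, up to this factor, a learner needs room for \emph{one whole example per weight of the target}. For two halfspaces and dense examples, the choice is between quadratic memory and exponentially many mistakes. This remains true on the Boolean cube with integer weights of size at most $n$.

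The proof combines two known ideas. We plant about $kn$ random positive examples, which we call \emph{anchors}. A learner that cannot store them must accept many other points, by the counting argument of Carter et al.~\cite{CFGMW} for approximate membership testers. It could escape by finding the target. We prevent this by placing each anchor in a thin slab and drawing the negative examples from a modular condition, which keeps them out of the slab without indicating on which side they lie. Extracting the target from such examples is a problem of the same kind as learning parity. We analyze it with the potential function of~\cite{Raz17,GRT}, raised to a larger power as in~\cite{GKLR}.

The result has two limits. It says nothing about polynomial time learners with unrestricted memory. Also, on i.i.d.\ data the error rate that we force on a learner with $M$ bits is $2^{-O(1+M/(kn))}$. This is inverse polynomial for a memory of the Perceptron's size, but for a larger memory the mistakes are spread over a much longer stream. A deterministic learner, in contrast, can be made to err on every trial.

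Section~\ref{S2} fixes the model and states three general lemmas. Section~\ref{S3} introduces the anchor problem and bounds the error of any small learner on it. Section~\ref{S4} realizes this problem by halfspaces and derives the lower bounds. Section~\ref{S5} compares them with known algorithms.

\section{Learning with Bounded Memory}\label{S2}
\subsection{Problem Settings}
An example is a vector $\ba\in\mathbb{R}^n$ with $\|\ba\|_2\leq1$. A target consists of unit vectors $\bw_1,\ldots,\bw_k$. It labels $\ba$ by $+1$ if $\bw_i^T\ba>0$ for all $i$, and by $-1$ otherwise. A sequence or a distribution of labeled examples is \emph{$(k,s,\gamma)$-realizable} if its labels come from one target, and each of its examples has at most $s$ non-zero features and satisfies $|\bw_i^T\ba|\geq\gamma$ for all $i$.

A \emph{deterministic learner with $M$ bits} has a state $\sigma_t\in\{0,1\}^M$, where $\sigma_0$ is fixed. On trial $t=0,1,\ldots$ it receives $\ba_t$, predicts $h_{t,\sigma_t}(\ba_t)\in\{-1,+1\}$, receives the label $y_t$ and moves to the state $\sigma_{t+1}=\delta_t(\sigma_t,\ba_t,y_t)$. The functions $h_{t,\sigma}$ and $\delta_t$ are arbitrary. A \emph{randomized learner} is a distribution over deterministic ones. Hence the clock, the random bits and the work done within a trial are all free. The same definitions apply to any other domain of examples.

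The \emph{error} of $h$ under a distribution of labeled examples is the probability that $h$ disagrees with the label. We write $[m]=\{1,\ldots,m\}$, and $\log$ is to base $2$.

\subsection{Orthogonal Families}
Let $P_0$ be a distribution on a finite set $\Omega$ of labeled examples. Let $(P_u)_{u\in S}$ be a finite family of distributions that have densities $\lambda_u$ with respect to $P_0$. We call the family \emph{orthogonal with bound $b$}, where $1\leq b\leq2$, if $\lambda_u\leq b$ for all $u$ and
\[
\E_{P_0}\big[(\lambda_u-1)(\lambda_{u'}-1)\big]=0\qquad\text{for all }u\neq u'.
\]
We refer to $u$ as the \emph{secret}. The three lemmas below are proved in Appendix~\ref{APP}.

The first says that the state of a small learner depends only weakly on the secret. It is a variant of the theorems of~\cite{GRT,GKLR}. We need it for densities that may vanish, with a memory bound that improves as $b$ approaches $1$, so we give a full proof.

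\begin{lemma}\label{hide}
Let $(P_u)_{u\in S}$ be orthogonal with bound $b$, and let $K=|S|^{1/16}$. Let $\beta$ satisfy $36\leq\beta\leq K$ and $b^\beta\leq K$. Consider a deterministic learner with $M\leq\frac12\beta\log K$ bits, and let $u$ be uniform in $S$. Write $\Pr$ for the experiment in which the examples are i.i.d.\ from $P_u$, and $\Pr_0$ for the one in which they are i.i.d.\ from $P_0$ and independent of $u$. Then, for every $t\leq K$ and every $E\subseteq\{0,1\}^M\times S$,
\[
\Pr[(\sigma_t,u)\in E]\leq K\cdot{\Pr}_0[(\sigma_t,u)\in E]+4K^{-6}.
\]
\end{lemma}

The second says that a fixed event keeps about its probability under almost all secrets.

\begin{lemma}\label{bessel}
Let $(P_u)_{u\in S}$ be orthogonal and let $H\subseteq\Omega$ satisfy $P_0(H)\geq p>0$. Then $P_u(H)<p/2$ for at most $4/p$ secrets $u$.
\end{lemma}

The third is a form of the counting bound of~\cite{CFGMW}.

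\begin{lemma}\label{filter}
Let $\bz_1,\ldots,\bz_m$ be independent and uniform in a finite set $Z$. Let $P_0$ be the distribution that draws $c\in[m]$ and $\bz\in Z$ uniformly, and outputs $((\bz_c,c),+1)$ or $((\bz,c),-1)$ with probability $1/2$ each. Let $\mathcal{H}$ be a fixed set of at most $2^M$ functions from $Z\times[m]$ to $\{-1,+1\}$. With probability at least $1-2^{-m/2}$ over $\bz_1,\ldots,\bz_m$, every $h\in\mathcal{H}$ has error at least $2^{-4-2M/m}$ under $P_0$.
\end{lemma}

\section{The Anchor Problem}\label{S3}
\subsection{The Distribution of the Examples}
Fix integers $\ell,m$ and a prime $q$ such that
\begin{equation}\label{par}
\ell\geq1000,\qquad m\geq900,\qquad q\geq 2m/\ell .
\end{equation}
Let $Z=\{0,\ldots,q-1\}^\ell$, and let $S$ be the set of vectors in $Z$ whose first coordinate is $1$. We put
\[
K=|S|^{1/16}=q^{(\ell-1)/16}\geq2^{62}.
\]
An instance of the \emph{anchor problem} consists of anchors $\bz_1,\ldots,\bz_m\in Z$ and a secret $\bu\in S$, all independent and uniform. It defines a distribution $P_\bu$ as follows.
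\begin{enumerate}
\item Draw a \emph{slot} $c\in[m]$ uniformly.
\item With probability $1/2$, output $((\bz_c,c),+1)$.
\item Otherwise, draw $\bz\in Z$ uniformly subject to $\bu^T(\bz-\bz_c)\not\equiv0\pmod q$, and output $((\bz,c),-1)$.
\end{enumerate}
If the condition in step 3 is dropped, we obtain the distribution $P_0$ of Lemma~\ref{filter}.

\begin{lemma}\label{orth}
For every choice of the anchors, the family $(P_\bu)_{\bu\in S}$ is orthogonal with bound $q/(q-1)$.
\end{lemma}
\begin{proof}
The density $\lambda_\bu$ equals $1$ on positive examples. On a negative example $((\bz,c),-1)$ it equals $q/(q-1)$ if $\bu^T(\bz-\bz_c)\not\equiv0$, and $0$ otherwise. Distinct $\bu,\bu'\in S$ are linearly independent modulo $q$, because both have first coordinate $1$. Hence, for fixed $c$ and uniform $\bz$, the residues $\bu^T(\bz-\bz_c)$ and $\bu'^T(\bz-\bz_c)$ are independent and uniform. So, given $c$ and a negative label, $\lambda_\bu-1$ and $\lambda_{\bu'}-1$ are independent with mean $0$.
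\end{proof}

\subsection{The Error of a Small Learner}
By Lemma~\ref{filter}, no state of a small learner is accurate under $P_0$. By Lemma~\ref{bessel}, each state is then accurate for very few secrets. By Lemma~\ref{hide}, the true secret is unlikely to be one of them. We now make this quantitative.

\begin{lemma}\label{floor}
Assume \eqref{par}. Let a randomized learner with $M\leq m\ell\log q/800$ bits receive i.i.d.\ examples from $P_\bu$, for a random instance of the anchor problem. For every $t\leq K$, with probability at least $0.99$, the hypothesis $h_{t,\sigma_t}$ has error at least $2^{-5-2M/m}$ under $P_\bu$. The expected number of mistakes on the trials $t\leq K$ is at least $\sqrt K$.
\end{lemma}
\begin{proof}
By averaging, it suffices to treat a deterministic learner. We first check the conditions of Lemma~\ref{hide} for $b=q/(q-1)$ and $\beta=m/24$. By \eqref{par},
\[
36\leq\beta\leq q\ell\leq q\cdot2^{(\ell-17)/16}\leq K .
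\]
Since $\ln b\leq1/(q-1)\leq2/q\leq\ell/m$, we have
\[
\beta\ln b\leq\frac{\ell}{24}\leq\frac{(\ell-1)\ln2}{16}\leq\ln K .
\]
Finally, $M\leq m(\ell-1)\log q/768=\frac12\beta\log K$. This last inequality also gives
\begin{equation}\label{pbound}
p:=2^{-4-2M/m}\geq2^{-4}K^{-1/24}.
\end{equation}

Fix $t\leq K$. The set $\{h_{t,\sigma}:\sigma\in\{0,1\}^M\}$ does not depend on the instance. By Lemma~\ref{filter}, except with probability $2^{-m/2}$ over the anchors, all its members have error at least $p$ under $P_0$. Fix such anchors. Let $E$ be the set of pairs $(\sigma,\bu)$ for which $h_{t,\sigma}$ has error less than $p/2$ under $P_\bu$. For each $\sigma$, apply Lemma~\ref{bessel} to the set of labeled examples that $h_{t,\sigma}$ misclassifies. Since $\sigma_t$ and $\bu$ are independent under $\Pr_0$, we get $\Pr_0[(\sigma_t,\bu)\in E]\leq4/(pK^{16})$. Therefore, by Lemma~\ref{hide} and \eqref{pbound}, the overall probability that the error is less than $p/2$ is at most
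\[
2^{-m/2}+\frac{4}{pK^{15}}+4K^{-6}<0.01 .
\]
This is the first claim. The probability of a mistake on trial $t$ is the expected error of $h_{t,\sigma_t}$. There are at least $K$ trials with $0\leq t\leq K$, so the expected number of mistakes is at least $0.99\cdot2^{-5}K^{23/24}\geq\sqrt K$.
\end{proof}

\section{The Lower Bound for Intersections of Halfspaces}\label{S4}
We now represent the anchor problem by $2r$ halfspaces. Let $m=rJ$, and identify the slots with the pairs $(i,j)\in[r]\times[J]$. The $i$th pair of halfspaces will handle the slots $(i,1),\ldots,(i,J)$ and accept the examples of all other slots. Let $n=\ell+J+2$, let $\mathbf{e}_j$ be the $j$th unit vector in $\mathbb{R}^J$, and define
\[
\phi(\bz,(i,j))=(\bz,\ \mathbf{e}_j,\ i,\ i^2)\in\mathbb{R}^n .
\]
This vector has at most $\ell+3$ non-zero features. Its squared norm is at most $\ell q^2+3r^4$, so its norm is at most $R=2q\sqrt{\ell}\,r^2$. The map $\phi$ does not depend on the instance.

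Let $B=\ell q^2$. For $i'\in[r]$, define the two weight vectors
\[
\bv_{i'}^{\pm}=\Big(\pm\bu,\ \ \big(\tfrac12\mp\bu^T\bz_{(i',j)}+B{i'}^2\big)_{j\in[J]},\ \ -2Bi',\ \ B\Big).
\]
Then, over the reals,
\begin{equation}\label{inner}
(\bv_{i'}^{\pm})^T\phi(\bz,(i,j))=\tfrac12\pm\bu^T(\bz-\bz_{(i',j)})+B(i-i')^2 .
\end{equation}
Since $|\bu^T(\bz-\bz_{(i',j)})|\leq B$, both values in \eqref{inner} are positive when $i'\neq i$. When $i'=i$, both are positive if $\bu^T(\bz-\bz_{(i,j)})=0$, and exactly one is positive otherwise. The first alternative holds for an anchor. The second holds for every negative example, because an integer that is non-zero modulo $q$ is non-zero. So the intersection of the $2r$ halfspaces gives the correct labels.

Each value in \eqref{inner} lies in $\frac12+\mathbb{Z}$, and so has absolute value at least $\frac12$. Each entry of $\bv_{i'}^\pm$ has absolute value at most $2Br^2$. After we divide the examples by $R$ and normalize the weight vectors, the margin is at least
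\[
\frac{1}{2R\cdot2Br^2\sqrt n}\geq\frac1{8q^3n^2r^4}.
\]
The next lemma records the outcome.

\begin{lemma}\label{embed}
For every instance of the anchor problem with $m=rJ$, the image of $P_\bu$ under $\phi/R$ is $(2r,\ \ell+3,\ 1/(8q^3n^2r^4))$-realizable in dimension $n=\ell+J+2$. Every negative example lies outside exactly one of the $2r$ halfspaces.
\end{lemma}

Our main result follows by a choice of the parameters. We have not tried to optimize the constants.

\begin{theorem}\label{main}
Let $k\geq2$, $2000\leq s\leq n$ and $0<\gamma\leq(kn)^{-8}$. There is a random $(k,s,\gamma)$-realizable distribution $D$ in dimension $n$ such that the following holds for every randomized learner with
\[
M\leq2^{-18}\,ksn\log(1/\gamma)
\]
bits that receives i.i.d.\ examples from $D$.
\begin{enumerate}
\item For every $t\leq\gamma^{-s/350}$, with probability at least $0.99$, the hypothesis on trial $t$ has error at least $2^{-5-18M/(kn)}$ under $D$.
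\item The expected number of mistakes on the trials $t\leq\gamma^{-s}$ is at least $\gamma^{-s/700}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ell=\lfloor s/2\rfloor$, $J=n-\ell-2$, $r=\lfloor k/2\rfloor$ and $m=rJ$. Then
\[
\ell\geq1000,\qquad \ell+3\leq s,\qquad \ell-1\geq s/3,\qquad \max\{998,\,kn/9\}\leq m\leq kn/2 .
\]
Let $Q=(\gamma n^2k^4)^{-1/3}$. Since $n^2k^4\leq\gamma^{-1/2}$, we have $Q\geq\gamma^{-1/6}$. By Bertrand's postulate there is a prime $q$ with $Q/2<q\leq Q$. As $\gamma\leq2^{-42}$, we get $q\geq\gamma^{-1/7}\geq kn$. Hence \eqref{par} holds.

Let $D$ be the image of $P_\bu$ under $\phi/R$, for a random instance. The margin in Lemma~\ref{embed} is at least $1/(Q^3n^2k^4)=\gamma$. So $D$ is $(k,s,\gamma)$-realizable, where we repeat one halfspace if $k$ is odd. A learner for $D$, composed with $\phi/R$, is a learner for the anchor problem with the same memory. Lemma~\ref{floor} applies to it, because
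\[
\frac{m\ell\log q}{800}\geq\frac{ksn\log(1/\gamma)}{9\cdot3\cdot7\cdot800}\geq M .
\]
Both claims now follow from $2M/m\leq18M/(kn)$ and $\gamma^{-s/336}\leq K\leq\gamma^{-s}$.
\end{proof}

By averaging, each learner suffers the bound of item 2 on some fixed realizable distribution. For an example, take $k=2$ and a memory of $Cn\log(1/\gamma)$ bits, which is of the order that the Perceptron uses. Once $s$ exceeds a constant that depends only on $C$, the error stays above $\gamma^{9C}/32$ for $\gamma^{-s/350}$ trials. So even a slowly growing number of non-zero features rules out a polynomial number of mistakes or of samples.

For two halfspaces the construction needs neither real features nor large weights.

\begin{theorem}\label{cube}
Let $n\geq2000$. For every randomized learner with at most $n^2/4000$ bits there are a distribution on $\{0,1\}^n$ and an intersection of two halfspaces, with integer weights of absolute value at most $n$, on which the learner makes at least $2^{n/70}$ mistakes in expectation.
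\end{theorem}
\begin{proof}
Take $q=2$ and $\ell=m=\lfloor n/2\rfloor$, which satisfy \eqref{par}. Map $(\bz,c)$ to $\ba=(\bz,\mathbf{e}_c)$ and let $\bv=(\bu,-\bu^T\bz_1,\ldots,-\bu^T\bz_m)$, padding both with a zero if $n$ is odd. Then $\bv^T\ba=\bu^T(\bz-\bz_c)$, so the labels are given by the intersection of $\bv^T\ba\geq0$ and $-\bv^T\ba\geq0$. Apply Lemma~\ref{floor} and average over the instance, noting that $\ell^2/800\geq n^2/4000$ and $\sqrt K=2^{(\ell-1)/32}\geq2^{n/70}$.
\end{proof}

Against a deterministic learner, the trials without a mistake can be removed.

\begin{corollary}\label{det}
Let $k,s,n,\gamma$ be as in Theorem~\ref{main}. Every deterministic learner with at most $2^{-19}ksn\log(1/\gamma)$ bits errs on every trial of some sequence of length at least $\gamma^{-s/700}$, taken from the support of one of the distributions $D$.
\end{corollary}
\begin{proof}
Suppose that a learner $L$ has no such sequence. Let $L'$ predict as $L$ does, but pass an example to $L$ only when the prediction is wrong. The examples passed form a sequence on which $L$ always errs, so $L'$ makes fewer than $\gamma^{-s/700}$ mistakes. Besides the state of $L$, it stores only the number of examples passed. This takes at most $s\log(1/\gamma)/700+1\leq2^{-19}ksn\log(1/\gamma)$ bits, since $kn\geq4000$. Hence $L'$ contradicts Theorem~\ref{main}.
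\end{proof}

\section{Comparison with Known Algorithms}\label{S5}
We keep the assumptions of Theorem~\ref{main}. The algorithms of this section are standard, and we only count their bits. Round each feature of an example $\ba$ to the nearest multiple of $\gamma/(2\sqrt s)$. The result $\tilde\ba$ is within distance $\gamma/4$ of $\ba$ and takes $O(s\log(1/\gamma))$ bits. Fix a $(\gamma/4)$-net of the unit sphere with at most $(12/\gamma)^n$ points, and call a $k$-tuple of net points a \emph{candidate}. Replacing $\bw_i$ by its nearest net point and $\ba$ by $\tilde\ba$ changes $\bw_i^T\ba$ by at most $\gamma/2$. So some candidate labels all the rounded examples correctly.

\emph{Exhaustive search} stores one candidate and moves to the next after each mistake. The \emph{Halving algorithm}~\cite{Lit} stores the rounded examples on which it erred, and predicts by a majority vote of the candidates consistent with them. Each mistake removes at least half of these candidates. Table~\ref{tab} lists the resulting bounds.

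\begin{table}[ht]
\centering
\caption{Memory and mistakes, with $\Lambda=\log(1/\gamma)$.}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
Halfspaces & Learner & Bits & Mistakes\\
\hline
$1$ & Perceptron on $\tilde\ba$ & $O(n\Lambda)$ & $O(1/\gamma^2)$\\
$k\geq2$ & Exhaustive search & $O(kn\Lambda)$ & $(1/\gamma)^{O(kn)}$\\
$k\geq2$ & Any (Theorem~\ref{main}) & $2^{-18}ksn\Lambda$ & $(1/\gamma)^{\Omega(s)}$\\
$k\geq2$ & Halving & $O(ksn\Lambda^2)$ & $O(kn\Lambda)$\\
\hline
\end{tabular}
\end{table}

The last two rows show that the memory bound of Theorem~\ref{main} is tight up to a factor $O(\log(1/\gamma))$. For constant $k$ and $s=n$, the middle rows show that the best mistake bound is $(1/\gamma)^{\Theta(n)}$ throughout the range between them. Raising the memory from linear to nearly quadratic improves at most the constant in the exponent.

For the XOR of two halfspaces the logarithmic gap disappears. Let the label be the sign of $(\bw_1^T\ba)(\bw_2^T\ba)$. By the last sentence of Lemma~\ref{embed}, this agrees with the intersection on our distributions, so Theorem~\ref{main} applies with $k=2$. On the other hand, the matrices $\tilde\ba\tilde\ba^T$ have Frobenius norm at most $25/16$ and are separated by $\bw_1\bw_2^T$ with margin $9\gamma^2/16$. The Perceptron on these matrices makes at most $8/\gamma^4$ mistakes and stores $O(n^2\log(1/\gamma))$ bits. Hence, for dense examples, $\Theta(n^2\log(1/\gamma))$ bits are necessary and sufficient for a polynomial mistake bound. No other architecture or update rule saves more than a constant factor over listing all the quadratic features.

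Finally, consider linear classification with three classes and bandit feedback~\cite{KST,BPS}. There are weight vectors $\bv_1,\bv_2,\bv_3$ of norm at most $1$, the score $\bv_y^T\ba$ of the true class exceeds the other two by at least $\gamma$, and the learner is told only whether its guess was right. If the true class is revealed instead, the multiclass Perceptron makes $O(1/\gamma^2)$ mistakes with linear memory.

\begin{corollary}
Let $2000\leq s\leq n$ and $\gamma\leq(2n)^{-8}$. Every deterministic bandit learner for three classes with at most $2^{-18}sn\log(1/\gamma)$ bits makes at least $\gamma^{-s/700}$ mistakes on some sequence with margin $\gamma$ whose examples have at most $s$ non-zero features.
\end{corollary}
\begin{proof}
Define a binary learner that predicts $+1$ exactly when the bandit learner guesses class $1$, and that always reports the guess as wrong. Take the sequence of Corollary~\ref{det} for this learner, with $k=2$. Put $\bv_1=\mathbf{0}$, $\bv_2=-\bw_1$ and $\bv_3=-\bw_2$. By Lemma~\ref{embed}, these vectors classify the sequence with margin $\gamma$, and class $1$ consists of the positive examples. Each binary mistake is therefore a wrong guess. So the feedback was truthful, and the bandit learner errs on every trial.
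\end{proof}

\appendix
\section{Proofs of the Lemmas of Section~\ref{S2}}\label{APP}
\begin{proof}[Proof of Lemma~\ref{hide}]
Let $x_t$ be the labeled example of trial $t$, let $\E_0$ be the expectation under $\Pr_0$, and let $p_t(\sigma)=\Pr_0[\sigma_t=\sigma]$. We ignore states with $p_t(\sigma)=0$, which have probability $0$ under every secret as well. Define functions $g_{t,\sigma}$ and $\bar g_{t,\sigma}$ on $S$ by $g_{0,\sigma_0}\equiv1$ and, for each fixed $u$,
\[
\bar g_{t,\sigma}(u)=g_{t,\sigma}(u)\cdot\mathbf{1}[g_{t,\sigma}(u)\leq K],\qquad
g_{t+1,\sigma}(u)=\E_0\big[\bar g_{t,\sigma_t}(u)\lambda_u(x_t)\,\big|\,\sigma_{t+1}=\sigma\big].
\]
Then $0\leq g_{t,\sigma}\leq2K$. We say that a run with secret $u$ is \emph{cut} at the first time $t$ at which $g_{t,\sigma_t}(u)>K$. By induction on $t$,
\begin{equation}\label{like}
\Pr[\sigma_t=\sigma\text{ and the run is not cut before time }t\mid u]=p_t(\sigma)\,g_{t,\sigma}(u).
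\end{equation}
Indeed, also excluding a cut at time $t$ replaces $g$ by $\bar g$, and the next example has density $\lambda_u$. By \eqref{like}, the runs that are not cut at any time up to $t$ contribute at most $K\Pr_0[(\sigma_t,u)\in E]$ to $\Pr[(\sigma_t,u)\in E]$. No run is cut at time $0$. So it suffices to show that, for $1\leq t\leq K$, a cut at time $t$ has probability at most $4K^{-7}$. Let $A_{t,\sigma}=\{u:g_{t,\sigma}(u)>K\}$. By \eqref{like},
\begin{equation}\label{cut}
\Pr[\text{cut at time }t]\leq2K\sum_\sigma p_t(\sigma)\frac{|A_{t,\sigma}|}{K^{16}} .
\end{equation}

Fix any set $A\subseteq S$ with $|A|\geq K^8$, and define
\[
G_t=\frac1{|A|}\sum_{u\in A}g_{t,\sigma_t}(u),\qquad
Y_t=\frac1{|A|}\sum_{u\in A}\bar g_{t,\sigma_t}(u)\lambda_u(x_t),\qquad
\Phi_t=\E_0\big[(1+G_t)^\beta\big].
\]
Since $G_{t+1}=\E_0[Y_t\mid\sigma_{t+1}]$, Jensen's inequality gives $\Phi_{t+1}\leq\E_0[(1+Y_t)^\beta]$. Condition on $\sigma_t$. The mean of $Y_t$ is at most $G_t$. By orthogonality and $|\lambda_u-1|\leq1$, its variance is at most $K^2/|A|\leq K^{-6}$. By Chebyshev's inequality, $Y_t\leq G_t+K^{-2}$ except with probability $K^{-2}$. When this holds, $\beta\leq K$ gives
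\[
(1+Y_t)^\beta\leq(1+K^{-2})^\beta(1+G_t)^\beta\leq e^{1/K}(1+G_t)^\beta .
\]
In all cases $Y_t\leq bG_t$, and so $(1+Y_t)^\beta\leq b^\beta(1+G_t)^\beta\leq K(1+G_t)^\beta$. Therefore
\[
\Phi_{t+1}\leq\big(e^{1/K}+K^{-1}\big)\Phi_t\leq e^{2/K}\Phi_t .
\]
As $\Phi_0=2^\beta$, we conclude that $\Phi_t\leq e^22^\beta$ for all $t\leq K$.

Now fix $t\leq K$ and a state $\sigma$ with $|A_{t,\sigma}|\geq K^8$. The set $A_{t,\sigma}$ is not random, so we may take $A=A_{t,\sigma}$. On the event $\sigma_t=\sigma$ we have $G_t>K$, and hence $p_t(\sigma)\leq e^2(2/K)^\beta$. There are at most $2^M\leq K^{\beta/2}$ states. Since $K\geq\beta\geq36$, the states with $|A_{t,\sigma}|\geq K^8$ have total $p_t$-probability at most
\[
e^2\big(2/\sqrt K\big)^\beta\leq e^2K^{-\beta/4}\leq K^{-8}.
\]
They contribute at most $K^{-8}$ to the sum in \eqref{cut}. The other states have $|A_{t,\sigma}|/K^{16}<K^{-8}$, and so contribute at most $K^{-8}$ too. Thus a cut at time $t$ has probability at most $4K^{-7}$.
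\end{proof}

\begin{proof}[Proof of Lemma~\ref{bessel}]
In $L^2(P_0)$ the functions $\lambda_u-1$ are orthogonal and have norm at most $1$, and $P_u(H)-P_0(H)=\langle\mathbf{1}_H,\lambda_u-1\rangle$. By Bessel's inequality,
\[
\sum_{u\in S}\big(P_u(H)-P_0(H)\big)^2\leq P_0(H).
\]
A secret with $P_u(H)<p/2$ contributes more than $P_0(H)^2/4$ to this sum. So there are at most $4/P_0(H)\leq4/p$ such secrets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{filter}]
Let $\rho=2^{-3-2M/m}$ and fix $h\in\mathcal{H}$. Let $\rho_c$ be the fraction of $\bz\in Z$ with $h(\bz,c)=+1$, and let $\bar\rho$ be the average of the $\rho_c$. Let $N$ be the number of slots $c$ with $h(\bz_c,c)=+1$. The error of $h$ under $P_0$ is $\frac12\bar\rho+\frac12(1-N/m)$. It can be less than $\rho/2$ only if $\bar\rho<\rho$ and $N\geq m/2$. If $\bar\rho<\rho$, then by independence and the inequality of arithmetic and geometric means,
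\[
\E\big[\rho^{-N}\big]\leq\prod_{c=1}^m\Big(1+\frac{\rho_c}{\rho}\Big)\leq\Big(1+\frac{\bar\rho}{\rho}\Big)^m\leq2^m .
\]
By Markov's inequality, $N\geq m/2$ has probability at most $2^m\rho^{m/2}=2^{-M-m/2}$. A union bound over $\mathcal{H}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} J. Alman, S. Patel, R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem{BPS} A. Beygelzimer, D. P\'al, B. Sz\"or\'enyi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML 2019.
\bibitem{Bla} M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
\bibitem{BR} A. Blum, R. L. Rivest. Training a 3-node neural network is NP-complete. Neural Networks 5, 1992.
\bibitem{BBS} G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. COLT 2022.
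\bibitem{BH} N. H. Bshouty, C. A. Haddad-Zaknoon. The maximum cosine framework for deriving perceptron based linear classifiers. arXiv:1707.00821, 2017.
\bibitem{CFGMW} L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC 1978.
\bibitem{PA} K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. JMLR 7, 2006.
\bibitem{DKS} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT 2019.
\bibitem{DMRT} I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. COLT 2025.
\bibitem{GKLR} S. Garg, P. K. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320, 2021.
\bibitem{GRT} S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC 2018.
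\bibitem{KST} S. M. Kakade, S. Shalev-Shwartz, A. Tewari. Efficient bandit algorithms for online multiclass prediction. ICML 2008.
\bibitem{KS} A. R. Klivans, R. A. Servedio. Learning intersections of halfspaces with a margin. JCSS 74, 2008.
\bibitem{KSh} A. R. Klivans, A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS 75, 2009.
\bibitem{ROMMA} Y. Li, P. M. Long. The relaxed online maximum margin algorithm. Machine Learning 46, 2002.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 1988.
\bibitem{MP} M. Minsky, S. Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{Nov} A. B. J. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
\bibitem{PV} S. Patel, S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
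\bibitem{Raz16} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS 2016.
\bibitem{Raz17} R. Raz. A time-space lower bound for a large class of learning problems. FOCS 2017.
\bibitem{SSV} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC 2019.
\bibitem{She} A. A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. Combinatorica 33, 2013.
\bibitem{Tie} S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.
\bibitem{YB} J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\bibitem{LPN} An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
\end{thebibliography}
\end{document}
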